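\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\J}{\mathbb{J}}
\DeclareMathOperator{\diag}{diag}

\title{A Lyapunov Iteration for Infinite-Horizon Mean-Field Linear-Quadratic Zero-Sum Stochastic Differential Games That Converges Whenever a Stabilizing Solution Exists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an iteration that converges to the stabilizing solution of the coupled algebraic Riccati equations of an infinite-horizon mean-field linear-quadratic zero-sum stochastic differential game whenever that solution exists. It needs no detectability, no sign condition and no initial guess. Each step solves one generalized Lyapunov equation. With an explicit regularization schedule, the error after $k$ steps is at most $3\cdot10^4\beta\kappa\,2^{-\sqrt{k/32}}$ in every dimension, where $\beta$ bounds the coefficients and $\kappa$ is the energy of the equilibrium trajectories. This holds even if the effective control weights are singular at the solution. If they are invertible, the solution is obtained exactly from a single sign-definite Riccati equation, and the iteration converges quadratically once the regularization is switched off. The iterates also give a necessary and sufficient condition for the existence of a solution of this invertible type.
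\end{abstract}

\section{Introduction}

Linear-quadratic games for mean-field stochastic differential equations describe two opponents who act on both the mean of a state and its fluctuations. On an infinite horizon, Li, Shi and Yong \cite{LSY} characterized their closed-loop saddle points through the stabilizing solution of two coupled generalized algebraic Riccati equations (AREs), extending \cite{SYZ}. The quadratic terms of these game-theoretic AREs (GTAREs) are indefinite. Multiplicative noise makes the first equation rational, so the invariant-subspace methods of the deterministic theory do not apply to it.

This paper is about computing the stabilizing solution. Lanzon, Feng, Anderson and Rotkowitz \cite{LFAR} obtained the positive semidefinite stabilizing solution of a deterministic GTARE as the limit of an infinite sequence of sign-definite AREs, with local quadratic convergence. Stochastic versions appear in \cite{FA,DI,Wang25}. The closest result to ours is the main theorem of Wang \cite{Wang26}, which treats the mean-field game. It assumes positive definite weights for the minimizer, positive semidefinite reduced state weights, two detectability conditions, and a feedback of the minimizer against which the maximizer's Riccati equations have a stabilizing solution. It gives no rate. Its iterates increase from zero, so they can only reach a positive semidefinite solution. Among other recent methods, the policy iteration of \cite{HTGVH} for stochastic games comes with conditions for local convergence, and the monotone iteration of \cite{GL} treats deterministic $H_\infty$ equations under stabilizability and detectability.

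We regard the Hamiltonian system of the game as a forward controlled equation and minimize the mean-square amount by which it is violated. This control problem is convex and has an explicit stabilizer, whatever the data of the game. If the game has a stabilizing solution, the value function vanishes exactly on its graph. Policy iteration for the control problem leads to the following results.

\begin{itemize}
\item Convergence under existence alone. The iteration is defined for all data. With an explicit schedule it converges whenever a stabilizing solution exists, including indefinite solutions and solutions at which the control weights $R(P),\hat R(P)$ are singular. Accuracy $\delta$ then takes $O(\log^2(2+\beta\kappa/\delta))$ Lyapunov equations, with an absolute implied constant (Theorem \ref{thm:main}(a),(b)).
\item Exact reduction. Call a solution regular if $R(P)$ and $\hat R(P)$ are invertible, as they always are in \cite{Wang26}. For regular solutions, one sign-definite ARE replaces the infinite sequence (Proposition \ref{prop:reduction}), and the unregularized iteration converges from the same starting point, with quadratic order (Theorem \ref{thm:main}(d)).
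\item Solvability criterion. A regular stabilizing solution exists if and only if an increasing matrix sequence produced by the iteration is bounded and the limiting control weights are invertible (Theorem \ref{thm:main}(c)).
\end{itemize}

Several ingredients are known. Solving a forward-backward system through the zero set of a value function is the method of optimal control of Ma and Yong \cite{MY}. Without noise, our sign-definite equation is essentially an algebraic Bernoulli equation \cite{BBQ} for the Hamiltonian matrix. In stochastic $H_\infty$ control, Damm \cite{Damm} obtains a concave equation in a different way, by inverting a definite unknown. The monotonicity and quadratic convergence arguments for policy iteration are those of Kleinman \cite{Kleinman} and Damm and Hinrichsen \cite{DH}. The dyadic splitting in Lemma \ref{lem:angle} is the classical device for bounding triangular truncation; see \cite{KP}.

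Section \ref{sec:prelim} describes the game and the auxiliary control problem. Section \ref{sec:main} relates their Riccati equations and proves the convergence theorem. Section \ref{sec:example} works out two games that the iteration of \cite{Wang26} cannot solve.

\section{Preliminary}\label{sec:prelim}

\subsection{Notation}
\begin{itemize}
\item $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\succeq$ and $\succ$. We write $M^\top$ for the transpose and $M^*$ for the conjugate transpose.
\item $|\cdot|$ is the Euclidean norm, and $(x,y)$ is the column vector with blocks $x$ and $y$. For a matrix, $\|\cdot\|$ is the spectral norm. For a process, $\|b\|^2=\E\int_0^\infty|b|^2dt$. All processes are progressively measurable.
\item $[F,\{G_l\}]$ denotes the system $dX=FX\,dt+\sum_lG_lX\,dw_l$, where the $w_l$ are independent standard Brownian motions. It is \emph{stable} if $\E|X(t)|^2\to0$ for every initial state.
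\end{itemize}

\subsection{The Mean-Field Game in an Infinite Horizon}

The state $X\in\mathbb R^n$ and the joint control $u=(u_1,u_2)\in\mathbb R^m$, $m=m_1+m_2$, satisfy
\[
dX=(AX+\bar A\,\E X+Bu+\bar B\,\E u)\,dt+\sum_{l=1}^r(C_lX+\bar C_l\,\E X+D_lu+\bar D_l\,\E u)\,dw_l .
\]
Player 1 maximizes and Player 2 minimizes
\[
\E\int_0^\infty\left\{\begin{bmatrix}X\\u\end{bmatrix}^\top\begin{bmatrix}Q&S^\top\\S&R\end{bmatrix}\begin{bmatrix}X\\u\end{bmatrix}
+\begin{bmatrix}\E X\\\E u\end{bmatrix}^\top\begin{bmatrix}\bar Q&\bar S^\top\\\bar S&\bar R\end{bmatrix}\begin{bmatrix}\E X\\\E u\end{bmatrix}\right\}dt,
\]
where $Q,\bar Q,R,\bar R$ are symmetric. Put $\hat A=A+\bar A$, and likewise for the other coefficients. For $P,\hat P\in\mathbb S^n$ let
\begin{align*}
Q(P)&=PA+A^\top P+\textstyle\sum_lC_l^\top PC_l+Q,&\hat Q(\hat P,P)&=\hat P\hat A+\hat A^\top\hat P+\textstyle\sum_l\hat C_l^\top P\hat C_l+\hat Q,\\
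S(P)&=B^\top P+\textstyle\sum_lD_l^\top PC_l+S,&\hat S(\hat P,P)&=\hat B^\top\hat P+\textstyle\sum_l\hat D_l^\top P\hat C_l+\hat S,\\
R(P)&=R+\textstyle\sum_lD_l^\top PD_l,&\hat R(P)&=\hat R+\textstyle\sum_l\hat D_l^\top P\hat D_l .
\end{align*}

\begin{definition}
A pair $(P,\hat P)\in\mathbb S^n\times\mathbb S^n$ is a \emph{stabilizing solution} of the coupled GTARE, with gains $K,\hat K\in\mathbb R^{m\times n}$, if
\begin{equation}\label{eq:coupled}
\begin{aligned}
Q(P)+S(P)^\top K&=0,&\qquad S(P)+R(P)K&=0,\\
\hat Q(\hat P,P)+\hat S(\hat P,P)^\top\hat K&=0,&\hat S(\hat P,P)+\hat R(P)\hat K&=0,
\end{aligned}
\end{equation}
the system $[A+BK,\{C_l+D_lK\}]$ is stable, and $\hat A+\hat B\hat K$ is Hurwitz. The solution is \emph{regular} if $R(P)$ and $\hat R(P)$ are invertible.
\end{definition}

The associated feedback is $u=K(X-\E X)+\hat K\,\E X$. Eliminating $K$ gives $Q(P)-S(P)^\top R(P)^\dagger S(P)=0$ together with a range condition, where $\dagger$ is the pseudo-inverse, and similarly for $\hat K$. This is the form used in \cite{LSY}. The equations in \cite{Wang26} carry the additional constraints
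\begin{equation}\label{eq:signs}
R_{11}(P)\prec0,\qquad\hat R_{11}(P)\prec0,\qquad R_{22}(P)\succ0,\qquad\hat R_{22}(P)\succ0,
\end{equation}
where the blocks correspond to the players. By a Schur complement, \eqref{eq:signs} implies regularity.

\subsection{Some useful results}

\begin{lemma}[Lyapunov's theorem; see {\cite[Chapter 1]{Damm}}]\label{lem:lyap}
Let $\mathcal L(Y)=YF+F^\top Y+\sum_lG_l^\top YG_l$. The system $[F,\{G_l\}]$ is stable if and only if $\mathcal L(Y)\prec0$ for some $Y\succ0$. In that case $\E|X(t)|^2$ decays exponentially, and for each symmetric $W$ the equation $\mathcal L(Y)+W=0$ has a unique symmetric solution. It satisfies $X(0)^\top YX(0)=\E\int_0^\infty X^\top WX\,dt$ for deterministic $X(0)$.
\end{lemma}

We first write \eqref{eq:coupled} as one equation with $2r$ noises. The \emph{stacked data} are $\mathsf A=\diag(A,\hat A)$, the matrices $\mathsf B,\mathsf Q,\mathsf S,\mathsf R$ formed in the same way, and, for $1\le l\le r$,
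\[
\mathsf C_l=\begin{bmatrix}C_l&0\\0&0\end{bmatrix},\quad
\mathsf D_l=\begin{bmatrix}D_l&0\\0&0\end{bmatrix},\quad
\mathsf C_{r+l}=\begin{bmatrix}0&\hat C_l\\0&0\end{bmatrix},\quad
\mathsf D_{r+l}=\begin{bmatrix}0&\hat D_l\\0&0\end{bmatrix}.
\]
Define $\mathsf Q(\cdot),\mathsf S(\cdot),\mathsf R(\cdot)$ from these data by the formulas for $Q(\cdot),S(\cdot),R(\cdot)$. We call $\mathsf P\in\mathbb S^{2n}$ a stabilizing solution of
\begin{equation}\label{eq:single}
\mathsf Q(\mathsf P)+\mathsf S(\mathsf P)^\top\mathsf K=0,\qquad\mathsf S(\mathsf P)+\mathsf R(\mathsf P)\mathsf K=0
\end{equation}
if these equations hold for a gain $\mathsf K$ such that $[\mathsf A+\mathsf B\mathsf K,\{\mathsf C_l+\mathsf D_l\mathsf K\}]$ is stable. It is regular if $\mathsf R(\mathsf P)$ is invertible.

\begin{lemma}\label{lem:stack}
Equation \eqref{eq:single} has at most one stabilizing solution. A stabilizing solution $(P,\hat P)$ of \eqref{eq:coupled} gives the stabilizing solution $\diag(P,\hat P)$ of \eqref{eq:single}, with gain $\diag(K,\hat K)$. This is a bijection between the regular stabilizing solutions of the two equations.
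\end{lemma}

\begin{proof}
Let $(\mathsf P,\mathsf K)$ and $(\mathsf P',\mathsf K')$ be stabilizing solutions with their gains, and put $\Delta=\mathsf P-\mathsf P'$. The expression $\mathsf Q(\cdot)+\mathsf S(\cdot)^\top\mathsf K+\mathsf K'^\top\mathsf S(\cdot)+\mathsf K'^\top\mathsf R(\cdot)\mathsf K$ vanishes at both $\mathsf P$ and $\mathsf P'$. Subtracting gives
\[
\Delta(\mathsf A+\mathsf B\mathsf K)+(\mathsf A+\mathsf B\mathsf K')^\top\Delta+\textstyle\sum_l(\mathsf C_l+\mathsf D_l\mathsf K')^\top\Delta(\mathsf C_l+\mathsf D_l\mathsf K)=0 .
\]
By It\^o's formula, $\E[X'(t)^\top\Delta X(t)]$ is constant along the two closed loops. It tends to zero for all initial states, so $\Delta=0$.

Let $U=\diag(I_n,-I_n)$ and $V=\diag(I_m,-I_m)$. Changing state and control coordinates by $U$ and $V$ preserves the stacked data, except for the sign of each pair $(\mathsf C_{r+l},\mathsf D_{r+l})$. These signs affect neither \eqref{eq:single} nor stability. Uniqueness gives $U\mathsf PU=\mathsf P$, so $\mathsf P$ is block diagonal. If it is regular, its gain $-\mathsf R(\mathsf P)^{-1}\mathsf S(\mathsf P)$ is block diagonal too.

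For block diagonal $\mathsf P$ and $\mathsf K$, equation \eqref{eq:single} is exactly \eqref{eq:coupled}. The closed loop is $\dot X_2=(\hat A+\hat B\hat K)X_2$ and
\[
dX_1=(A+BK)X_1\,dt+\textstyle\sum_{l\le r}\big\{(C_l+D_lK)X_1\,dw_l+(\hat C_l+\hat D_l\hat K)X_2\,dw_{r+l}\big\}.
\]
Thus $\E[X_1X_1^\top]$ obeys the second-moment equation of $[A+BK,\{C_l+D_lK\}]$ with a forcing term quadratic in $X_2$. The two notions of stability therefore agree.
\end{proof}

\textbf{Convention.} From here to the end of Section \ref{sec:main}, the plain letters $A,B,C_l,D_l,Q,S,R$ denote the stacked data. We put $N=2n$, and sums run over $1\le l\le2r$. For a gain $K$ we write $A_K=A+BK$ and $C_{l,K}=C_l+D_lK$, and $\mathcal L_K$ is the operator of Lemma \ref{lem:lyap} for $[A_K,\{C_{l,K}\}]$.

The auxiliary problem has state $\xi=(x,y)\in\mathbb R^{N}\times\mathbb R^N$ and control $v=(\omega,a)$. Here $a\in\mathbb R^{2N}$ and $\omega=(u,z_1,\dots,z_{2r})$, with $u\in\mathbb R^{2m}$ and $z_l\in\mathbb R^N$. Define the following linear functions of $(\xi,\omega)$:
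\[
f=\begin{bmatrix}Ax+Bu\\-A^\top y-\sum_lC_l^\top z_l-Qx-S^\top u\end{bmatrix},\quad
\sigma_l=\begin{bmatrix}C_lx+D_lu\\z_l\end{bmatrix},\quad
e=Sx+B^\top y+Ru+\sum_lD_l^\top z_l .
\]
For $\eps\ge0$, the dynamics and running cost are
\begin{equation}\label{eq:aux}
d\xi=(f+a)\,dt+\sum_l\sigma_l\,dw_l,\qquad\ell_\eps(\xi,v)=|e|^2+|a|^2+\eps(|\xi|^2+|\omega|^2).
\end{equation}
Imposing $a=0$ and $e=0$ gives the Hamiltonian system associated with \eqref{eq:single}.

A \emph{trajectory} is a solution $\phi=(\xi,v)$ of \eqref{eq:aux} with $\xi(0)$ deterministic and $\|\phi\|<\infty$. Trajectories form a vector space, on which $q_\eps(\phi)=\E\int_0^\infty\ell_\eps\,dt$ is a nonnegative quadratic form. We write $q_\eps(\phi,\psi)$ for its bilinear form. For $\Pi\in\mathbb S^{2N}$, with $N\times N$ blocks $\Pi_{ij}$, put
\begin{align*}
h^\eps_\Pi(\xi,v)&=2\xi^\top\Pi(f+a)+\textstyle\sum_l\sigma_l^\top\Pi\sigma_l+\ell_\eps(\xi,v)\\
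&=:\xi^\top\mathbf Q_\eps(\Pi)\xi+2v^\top\mathbf S(\Pi)\xi+v^\top\mathbf R_\eps(\Pi)v,
\end{align*}
with $\mathbf Q_\eps(\Pi)$ and $\mathbf R_\eps(\Pi)$ symmetric. Apply It\^o's formula and let $t\to\infty$ along a sequence on which $\E|\xi(t)|^2\to0$. This gives, for every trajectory,
\begin{equation}\label{eq:ito}
q_\eps(\phi)=\xi(0)^\top\Pi\xi(0)+\E\int_0^\infty h^\eps_\Pi(\xi,v)\,dt .
\end{equation}
The control weight is given by
\begin{equation}\label{eq:weight}
v^\top\mathbf R_\eps(\Pi)v=\sum_l\begin{bmatrix}D_lu\\z_l\end{bmatrix}^\top\Pi\begin{bmatrix}D_lu\\z_l\end{bmatrix}+\Big|Ru+\sum_lD_l^\top z_l\Big|^2+|a|^2+\eps|\omega|^2 .
\end{equation}
When $\mathbf R_\eps(\Pi)\succ0$, define
\[
\Gamma_\eps(\Pi)=-\mathbf R_\eps(\Pi)^{-1}\mathbf S(\Pi),\qquad
\mathcal H_\eps(\Pi)=\mathbf Q_\eps(\Pi)-\mathbf S(\Pi)^\top\mathbf R_\eps(\Pi)^{-1}\mathbf S(\Pi).
\]
Then $\mathcal H_\eps$ is a sign-definite Riccati operator, and
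\begin{equation}\label{eq:square}
h^\eps_\Pi(\xi,v)=\xi^\top\mathcal H_\eps(\Pi)\xi+\big|\mathbf R_\eps(\Pi)^{1/2}(v-\Gamma_\eps(\Pi)\xi)\big|^2 .
\end{equation}
Since $a$ enters $h^\eps_\Pi$ only through $2\xi^\top\Pi a+|a|^2$, the $a$-component of $\Gamma_\eps(\Pi)\xi$ is $-\Pi\xi$.

\section{The Main Results}\label{sec:main}

\subsection{Analysis of Structural Characteristics of the Auxiliary ARE}

\begin{proposition}\label{prop:identity}
Let $P\in\mathbb S^N$ and $Y\succ0$, and suppose that $S(P)+R(P)K=0$. Put
\[
T=\begin{bmatrix}-P&I\end{bmatrix},\quad\Pi=T^\top Y^{-1}T,\quad G=Q(P)+K^\top S(P),\quad p=Y^{-1}T\xi,\quad\zeta_l=T\sigma_l .
\]
Then
\begin{align}
e&=R(P)(u-Kx)+B^\top Yp+\textstyle\sum_lD_l^\top\zeta_l,\label{eq:e}\\
Tf&=K^\top e-Gx-A_K^\top Yp-\textstyle\sum_lC_{l,K}^\top\zeta_l,\label{eq:Tf}\\
h^0_\Pi(\xi,v)&=\textstyle\sum_l|Y^{-1/2}(\zeta_l-YC_{l,K}p)|^2+|e+Kp|^2+|a+T^\top p|^2\notag\\
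&\qquad-2p^\top Gx-p^\top\big(\mathcal L_K(Y)+I+P^2+K^\top K\big)p .\label{eq:identity}
\end{align}
\end{proposition}

\begin{proof}
Substitute $y=Px+Yp$ and $z_l=P(C_lx+D_lu)+\zeta_l$ in the definitions of $e$ and $f$. This gives \eqref{eq:e} and
\[
Tf=-Q(P)x-S(P)^\top u-A^\top Yp-\textstyle\sum_lC_l^\top\zeta_l .
\]
Since $K^\top R(P)(u-Kx)=-S(P)^\top u+K^\top S(P)x$, subtracting $K^\top e$ gives \eqref{eq:Tf}. Finally,
\[
h^0_\Pi=2p^\top(Tf+Ta)+\textstyle\sum_l\zeta_l^\top Y^{-1}\zeta_l+|e|^2+|a|^2 .
\]
Insert \eqref{eq:Tf} and complete the squares in $\zeta_l$, $e$ and $a$, using $TT^\top=I+P^2$.
\end{proof}

Suppose that \eqref{eq:single} has a stabilizing solution $P_*$, with gain $K$. Let $Y_*\succ0$ solve $\mathcal L_K(Y_*)+I+P_*^2+K^\top K=0$. Let $X$ solve $[A_K,\{C_{l,K}\}]$ with $X(0)=x$, and define
\begin{equation}\label{eq:kappa}
\begin{aligned}
\Pi_*&=\begin{bmatrix}-P_*&I\end{bmatrix}^\top Y_*^{-1}\begin{bmatrix}-P_*&I\end{bmatrix},\\
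\kappa&=\max_{|x|=1}\E\int_0^\infty\Big(|X|^2+|P_*X|^2+|KX|^2+\sum_l|P_*C_{l,K}X|^2\Big)dt .
\end{aligned}
\end{equation}
So $\kappa$ is the energy of the state, control and adjoint processes in equilibrium. By Lemma \ref{lem:lyap}, $\kappa<\infty$ and $Y_*\preceq\kappa I$. If $P_*$ has several stabilizing gains, any of them may be used.

\begin{proposition}\label{prop:bounds}
Let $P_*$ be a stabilizing solution of \eqref{eq:single}, regular or not, and let $\eps\ge0$. Every trajectory satisfies $q_\eps(\phi)\ge\xi(0)^\top\Pi_*\xi(0)$. For every $x$, some trajectory starting at $(x,P_*x)$ satisfies $q_\eps(\phi)\le\eps\kappa|x|^2$.
\end{proposition}

\begin{proof}
For $(P,Y)=(P_*,Y_*)$ the second line of \eqref{eq:identity} vanishes. Hence $h^\eps_{\Pi_*}\ge0$, and \eqref{eq:ito} gives the first claim. For the second, take $\xi=(X,P_*X)$, $u=KX$, $z_l=P_*C_{l,K}X$ and $a=0$. Then $p=0$ and $\zeta_l=0$, so $e=0$ by \eqref{eq:e} and $Tf=0$ by \eqref{eq:Tf}. Thus $f=(A_KX,P_*A_KX)$, and these processes solve \eqref{eq:aux}. Their cost is $\eps$ times the expectation in \eqref{eq:kappa}.
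\end{proof}

The converse direction uses the symplectic matrix $\J=\left[\begin{smallmatrix}0&I_N\\-I_N&0\end{smallmatrix}\right]$.

\begin{proposition}\label{prop:isotropy}
If $\Pi\succeq0$, $\mathbf R_0(\Pi)\succ0$ and $\mathcal H_0(\Pi)=0$, then $\Pi\J\Pi=0$.
\end{proposition}

\begin{proof}
Extend $f,\sigma_l,e$ linearly to complex vectors, and extend $h^0_\Pi$ to a Hermitian form. By \eqref{eq:square} this form is nonnegative. We have
\begin{equation}\label{eq:symplectic}
f^*\J\xi+\xi^*\J f+\textstyle\sum_l\sigma_l^*\J\sigma_l=u^*e-e^*u .
\end{equation}
Indeed, the terms containing $A$, $C_l$ or $Q$ cancel on the left, and both sides equal $2i\operatorname{Im}u^*(Sx+B^\top y+\sum_lD_l^\top z_l)$.

Suppose that $\Pi\J\Pi\ne0$. Then $\Pi^{1/2}\J\Pi^{1/2}$ is a nonzero real skew-symmetric matrix, and it has the same eigenvalues as $\J\Pi$. Since $\J(\Pi-it\J)=\J\Pi+itI$, there is a largest $\lambda>0$ for which the Hermitian matrix $\Pi-i\lambda\J$ is singular. Choose a unit vector $\xi$ with $\Pi\xi=i\lambda\J\xi$. For $t>\lambda$ the matrix $\Pi-it\J$ is nonsingular, so it has the same inertia as $-i\J$ and has $N$ negative eigenvalues. Letting $t\downarrow\lambda$, we find an $N$-dimensional subspace $\mathcal V\subset\mathbb C^{2N}$ with
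\begin{equation}\label{eq:V}
\sigma^*\Pi\sigma\le i\lambda\,\sigma^*\J\sigma\qquad(\sigma\in\mathcal V).
\end{equation}

The linear map $\omega\mapsto\big(e(0,\omega),(\sigma_l(0,\omega)+\mathcal V)_l\big)$ acts between spaces of the same dimension $2m+2rN$. If $\omega$ is in its kernel, then \eqref{eq:V} and \eqref{eq:symplectic}, taken at the zero state, give $\sum_l\sigma_l^*\Pi\sigma_l\le0$. So $h^0_\Pi(0,(\omega,0))\le0$, and $\mathbf R_0(\Pi)\succ0$ forces $\omega=0$. The map is therefore onto. Hence we can choose $\omega$ with $e(\xi,\omega)=0$ and $\sigma_l(\xi,\omega)\in\mathcal V$ for all $l$. With $a=-\Pi\xi$ we obtain
\begin{align*}
h^0_\Pi(\xi,v)&=f^*\Pi\xi+\xi^*\Pi f+\textstyle\sum_l\sigma_l^*\Pi\sigma_l-|\Pi\xi|^2\\
&\le i\lambda\big(f^*\J\xi+\xi^*\J f+\textstyle\sum_l\sigma_l^*\J\sigma_l\big)-\lambda^2=-\lambda^2,
\end{align*}
which is a contradiction.
\end{proof}

\begin{proposition}[Reduction to one sign-definite ARE]\label{prop:reduction}
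The coupled GTARE \eqref{eq:coupled} has a regular stabilizing solution $(\tilde P,\hat P)$ if and only if
\begin{equation}\label{eq:definite}
\mathcal H_0(\Pi)=0,\qquad\mathbf R_0(\Pi)\succ0
\end{equation}
has a solution $\Pi\succeq0$ with $\Pi_{22}\succ0$. In that case $\Pi_*$ is the only such solution, the feedback $v=\Gamma_0(\Pi_*)\xi$ stabilizes \eqref{eq:aux}, and $\diag(\tilde P,\hat P)=-\Pi_{22}^{-1}\Pi_{21}$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:stack} we may work with \eqref{eq:single}. Consider $\Pi=T^\top Y^{-1}T$, where $Y\succ0$ and $T=[-P\ \ I]$ with any $P\in\mathbb R^{N\times N}$. For $\eps=0$, the form \eqref{eq:weight} vanishes exactly when $a=0$, $z_l=PD_lu$ for all $l$, and $R(P)u=0$. Hence
\begin{equation}\label{eq:nondeg}
\mathbf R_0(T^\top Y^{-1}T)\succ0\iff R(P)\text{ is invertible}.
\end{equation}
Now let $P$ be symmetric with $R(P)$ invertible, and put $K=-R(P)^{-1}S(P)$. By \eqref{eq:e}, for fixed $\xi$ the map $v\mapsto((\zeta_l)_l,e,a)$ is a bijection. So the minimum of \eqref{eq:identity} over $v$ is its second line. As $\xi\mapsto(x,p)$ is also a bijection,
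\begin{equation}\label{eq:equiv}
\mathcal H_0(T^\top Y^{-1}T)=0\iff G=0\ \text{ and }\ \mathcal L_K(Y)+I+P^2+K^\top K=0 .
\end{equation}
In particular, if $P_*$ is a regular stabilizing solution, then $\Pi_*$ has the required properties.

Conversely, let $\Pi\succeq0$ solve \eqref{eq:definite} with $\Pi_{22}\succ0$. By Proposition \ref{prop:isotropy}, $\J$ maps the range of $\Pi$ into its kernel, so $\operatorname{rank}\Pi\le N$. The Schur complement of $\Pi_{22}$ therefore vanishes. This means that $\Pi=T^\top Y^{-1}T$ with $Y=\Pi_{22}^{-1}$ and $P=-Y\Pi_{21}$. Now $\Pi\J\Pi=0$ gives $0=T\J T^\top=P^\top-P$. By \eqref{eq:nondeg}, \eqref{eq:equiv} and Lemma \ref{lem:lyap}, $P$ is a regular stabilizing solution. Uniqueness gives $P=P_*$, $Y=Y_*$ and $\Pi=\Pi_*$.

Under the feedback $\Gamma_0(\Pi_*)$ we have $\zeta_l=YC_{l,K}p$, $e=-Kp$ and $a=-T^\top p$. Then \eqref{eq:Tf} and \eqref{eq:equiv} give $T(f+a)=YA_Kp$, and \eqref{eq:e} shows that $u-Kx$ is a linear function of $p$. So there are matrices $M_0,M_l$ with
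\[
dp=A_Kp\,dt+\sum_lC_{l,K}p\,dw_l,\qquad dx=(A_Kx+M_0p)\,dt+\sum_l(C_{l,K}x+M_lp)\,dw_l .
\]
Since $\mathcal L_K(Y)\preceq-I$, the drift of $x^\top Yx+c\,p^\top Yp$ is at most $-|x|^2+c'(|x||p|+|p|^2)-c|p|^2$, with $c'$ independent of $c>0$. This is negative definite for large $c$, and Lemma \ref{lem:lyap} gives stability.
\end{proof}

\subsection{Convergence Analysis of the Iterative Sequence}

Fix any $\beta>0$ such that, for all $\xi$ and $\omega$,
\begin{equation}\label{eq:beta}
|f(\xi,\omega)|\le\beta|(\xi,\omega)|,\qquad|e(\xi,0)|\le\beta|\xi|,\qquad\textstyle\sum_l|\sigma_l(\xi,0)|^2\le\beta|\xi|^2 .
\end{equation}
Thus $\beta$ bounds three spectral norms formed from the data. Put $\rho=5000\beta$ and $\tau=5002\beta$.

An optimal trajectory is $q_\eps$-orthogonal to all trajectories starting at zero. The next lemma shows that one policy improvement halves the defect in this orthogonality. The defect only has to be small compared with the reciprocal of $\log(1/\eps)$.

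\begin{lemma}\label{lem:angle}
Let $s\ge5$, $\eps=2^{5-s}\rho^2$ and $\mu=1/(8s)$. Suppose that $0\prec\Pi\preceq\tau I$, that $\mathcal H_\eps(\Pi)\preceq0$, and that
\begin{equation}\label{eq:near}
q_\eps(\phi)\ge(1-\mu^2)\,\xi(0)^\top\Pi\xi(0)\quad\text{for every trajectory }\phi .
\end{equation}
Then $\Gamma=\Gamma_\eps(\Pi)$ stabilizes \eqref{eq:aux}. If $\phi$ is a trajectory with $v=\Gamma\xi$ and $\psi$ is any trajectory starting at zero, then
\[
|q_\eps(\phi,\psi)|\le\tfrac\mu2\,q_\eps(\phi)^{1/2}q_\eps(\psi)^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $F=-\mathcal H_\eps(\Pi)\succeq0$. Regard \eqref{eq:aux} as a linear system with input $b=\mathbf R_\eps(\Pi)^{1/2}(v-\Gamma\xi)$ and output $o=F^{1/2}\xi$. Let $V(t)=\E[\xi(t)^\top\Pi\xi(t)]$. By \eqref{eq:square}, $h^\eps_\Pi=|b|^2-|o|^2$. So It\^o's formula and \eqref{eq:ito} give
\begin{equation}\label{eq:energy}
V'=\E\big[|b|^2-|o|^2-\ell_\eps\big]\ \text{ a.e.},\qquad q_\eps=V(0)+\|b\|^2-\|o\|^2\ \text{ on trajectories}.
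\end{equation}

\textbf{Part 1: Four estimates.} Let $M=\tau(1+\beta^2/\eps)$ and $\alpha=\eps/\tau$.
\begin{enumerate}
\item[(i)] $\E|o(t)|^2\le MV(t)$. Indeed,
\[
h^\eps_\Pi\ge2\xi^\top\Pi(f+a)+|a|^2+\eps|(\xi,\omega)|^2\ge-(1+\beta^2/\eps)|\Pi\xi|^2,
\]
and $\Pi^2\preceq\tau\Pi$. Hence $F\preceq M\Pi$.
\item[(ii)] If $\xi(t_0)=0$, then $V(t)\le\E\int_{t_0}^t|b|^2$ for $t\ge t_0$. This follows from \eqref{eq:energy}.
\item[(iii)] While $b=0$ we have $V'\le-\alpha V$, because $\ell_\eps\ge\eps|\xi|^2$. In particular $\Gamma$ is stabilizing.
\item[(iv)] If $b=0$ after time $t$, then $\E\int_t^\infty|o|^2\le\mu^2V(t)$. To see this, let $Z$ solve the Lyapunov equation of the closed loop with $W=F$. The integral equals $\E[\xi(t)^\top Z\xi(t)]$. A closed-loop trajectory has cost $\xi(0)^\top(\Pi-Z)\xi(0)$ by \eqref{eq:energy}, so \eqref{eq:near} gives $Z\preceq\mu^2\Pi$.
\end{enumerate}

\textbf{Part 2: The input-output gain.} On an interval of length $t$, consider the $L^2$ operator norm of $b\mapsto o$ when the state is zero at the left endpoint. Let $g(t)$ be the supremum over all such intervals. By (i) and (ii), $g(t)\le\sqrt{Mt}$.

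Split an interval of length $2t$ into halves. The operator becomes a lower triangular $2\times2$ block operator. Its diagonal blocks have norm at most $g(t)$. Its off-diagonal block has norm at most $\mu$, by (ii) and (iv). Hence $g(2t)\le g(t)+\mu$. With $j=\lceil2s-3\rceil$ and $t_1=2^j/(64M)$, this gives $g(t_1)\le\frac18+j\mu$. Moreover, since $2^{2s-10}=\rho^4/\eps^2$ and $\eps+\beta^2\le\tau^2$,
\[
\alpha t_1\ge2^{2s-9}\frac\alpha M=\frac{2\rho^4}{\tau^2(\eps+\beta^2)}\ge2(\rho/\tau)^4\ge2\ln2 .
\]
Now partition $[0,\infty)$ into intervals of length $t_1$, and start from $\xi(0)=0$. By (ii), (iii) and (iv), the block from one interval to the $d$-th interval after it has norm at most $\mu\exp(-\alpha t_1(d-1)/2)\le2^{1-d}\mu$, for $d\ge1$. The norm of a block diagonal is the supremum of the norms of its blocks. Summing over the diagonals and using $j+2\le2s$, we get
\begin{equation}\label{eq:gain}
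\|o\|\le\big(\tfrac18+(j+2)\mu\big)\|b\|\le\tfrac38\|b\| .
\end{equation}

\textbf{Part 3: Conclusion.} The input of $\phi$ and the initial state of $\psi$ are zero. Polarizing \eqref{eq:energy} therefore gives $q_\eps(\phi,\psi)=-\E\int_0^\infty o_\phi^\top o_\psi\,dt$. By (iv) and \eqref{eq:near}, $\|o_\phi\|^2\le\frac{\mu^2}{1-\mu^2}q_\eps(\phi)$. By \eqref{eq:energy} and \eqref{eq:gain}, $\|o_\psi\|^2\le\frac9{55}q_\eps(\psi)$. Since $\mu\le\frac1{40}$, we have $\frac9{55(1-\mu^2)}\le\frac14$. The Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\rho^2\ge\eps_0\ge\eps_1\ge\cdots$ tend to zero. If some $\eps_k$ equals zero, assume that $\ker R\cap\bigcap_l\ker D_l=\{0\}$; this is automatic when a regular stabilizing solution exists. Construct sequences as follows.
\begin{enumerate}
\item Set $\Pi^{(0)}=\tau I_{2N}$.
\item For $k\ge0$, put $\Gamma^{(k)}=\Gamma_{\eps_k}(\Pi^{(k)})$, and let $\Pi^{(k+1)}\in\mathbb S^{2N}$ solve the generalized Lyapunov equation
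\begin{equation}\label{eq:iteration}
h^{\eps_{k+1}}_{\Pi^{(k+1)}}(\xi,\Gamma^{(k)}\xi)=0\qquad\text{for all }\xi .
\end{equation}
\item Put $Y^{(k)}=(\Pi^{(k)}_{22})^{-1}$ and $P^{(k)}=-Y^{(k)}\Pi^{(k)}_{21}$.
\end{enumerate}
Then the following statements hold.
\begin{enumerate}
\item[(a)] The sequences are well defined, each $\Gamma^{(k)}$ stabilizes \eqref{eq:aux}, and
\[
\Pi^{(k)}\succeq\Pi^{(k+1)}\succ0,\qquad Y^{(k)}\preceq Y^{(k+1)} .
\]
\item[(b)] Suppose that \eqref{eq:coupled} has a stabilizing solution $(\tilde P,\hat P)$, regular or not. Let $P_*=\diag(\tilde P,\hat P)$, and let $\kappa$ be given by \eqref{eq:kappa}. If
\begin{equation}\label{eq:schedule}
\eps_j=2^{5-s_j}\rho^2,\qquad s_j=\sqrt{25+j/8},
\end{equation}
for $0\le j\le k$, then
\[
\|P^{(j)}-P_*\|\le3\cdot10^4\,\beta\kappa\;2^{-\sqrt{k/32}}\qquad\text{for all }j\ge k .
\]
In particular, $\lceil32\log_2^2(3\cdot10^4\beta\kappa/\delta)\rceil$ steps of \eqref{eq:schedule} give accuracy $\delta$.
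\item[(c)] Equation \eqref{eq:coupled} has a regular stabilizing solution if and only if $\{Y^{(k)}\}$ is bounded and the limit $P_\infty=\lim P^{(k)}$, which then exists, has $R(P_\infty)$ invertible. In that case $P_\infty=P_*$ and $\Pi^{(k)}\to\Pi_*$.
\item[(d)] Suppose that a regular stabilizing solution exists and that $\eps_k=0$ for $k\ge k_0$, where $k_0\ge0$ is arbitrary. Then there is a constant $c$, independent of $k$, such that for all $k\ge k_0$
\[
\|\Pi^{(k+1)}-\Pi_*\|\le c\,\|\Pi^{(k)}-\Pi_*\|^2,\qquad\|P^{(k)}-P_*\|\le c\,\|\Pi^{(k)}-\Pi_*\| .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Step 1. Well-posedness and monotonicity.}
By \eqref{eq:weight} and the kernel condition, $\mathbf R_{\eps_k}(\Pi)\succ0$ for every $k$ and every $\Pi\succ0$. We prove by induction that $\Pi^{(k)}\succ0$ and $\mathcal H_{\eps_k}(\Pi^{(k)})\preceq0$. For $k=0$, take $\omega=0$ and $a=-\tau\xi$. By \eqref{eq:beta},
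\[
\xi^\top\mathcal H_{\eps_0}(\tau I)\xi\le(-\tau^2+3\tau\beta+\beta^2+\rho^2)|\xi|^2=(3\beta-\rho)\beta|\xi|^2\le0 .
\]
Assume the claim for $k$. Under the feedback $\Gamma^{(k)}$, the running cost is at least $|a|^2=|\Pi^{(k)}\xi|^2$. So the drift $h^{\eps_k}_{\Pi^{(k)}}-\ell_{\eps_k}$ of $\xi^\top\Pi^{(k)}\xi$ is negative definite. By Lemma \ref{lem:lyap}, $\Gamma^{(k)}$ is stabilizing and \eqref{eq:iteration} has a unique solution, which is positive definite. For a closed-loop trajectory $\phi$, \eqref{eq:ito} gives
\begin{equation}\label{eq:cost}
\xi(0)^\top\Pi^{(k+1)}\xi(0)=q_{\eps_{k+1}}(\phi)\le q_{\eps_k}(\phi)\le\xi(0)^\top\Pi^{(k)}\xi(0).
\end{equation}
Also $\mathcal H_{\eps_{k+1}}(\Pi^{(k+1)})\preceq0$, by \eqref{eq:iteration} and \eqref{eq:square}. This completes the induction and proves (a). If a stabilizing solution exists, then \eqref{eq:cost} and Proposition \ref{prop:bounds} give
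\begin{equation}\label{eq:lower}
\Pi_*\preceq\Pi^{(k)}\preceq\tau I\qquad(k\ge0).
\end{equation}

\textbf{Step 2. The iterates stay nearly optimal.}
Let $\mu_k=1/(8s_k)$. We claim that, as long as \eqref{eq:schedule} is followed,
\begin{equation}\label{eq:invariant}
q_{\eps_k}(\phi)\ge(1-\mu_k^2)\,\xi(0)^\top\Pi^{(k)}\xi(0)\quad\text{for every trajectory }\phi .
\end{equation}
For $k=0$ we have $\eps_0=\rho^2$ and $\mu_0=1/40$. With $c_0=\rho-\beta$,
\[
h^{\eps_0}_{c_0I}(\xi,v)\ge(\rho^2-c_0^2-2c_0\beta)|(\xi,\omega)|^2\ge0 .
\]
Hence $q_{\eps_0}(\phi)\ge c_0|\xi(0)|^2$ by \eqref{eq:ito}. The claim follows because $c_0/\tau=1-3/5002\ge1-\mu_0^2$.

Assume \eqref{eq:invariant} for $k$. Write $q=q_{\eps_k}$, $q'=q_{\eps_{k+1}}$ and $1+\theta=\eps_k/\eps_{k+1}$. Then $0\le q-q'\le\theta q'$ as quadratic forms. Let $\phi$ be a closed-loop trajectory of $\Gamma^{(k)}$, and let $\psi$ be a trajectory starting at zero. Apply Lemma \ref{lem:angle} to $q$ and the Cauchy--Schwarz inequality to $q-q'$. This gives
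\[
|q'(\phi,\psi)|\le\big((1+\theta)\tfrac{\mu_k}2+\theta\big)\,q'(\phi)^{1/2}q'(\psi)^{1/2}.
\]
Since $s_{k+1}-s_k\le1/(16s_k)=\mu_k/2$, we have $1+\theta\le2^{\mu_k/2}$. Using $\mu_k\le1/40$ and $s_k^2/s_{k+1}^2\ge200/201$, we find
\[
(1+\theta)\tfrac{\mu_k}2+\theta=(1+\theta)\big(1+\tfrac{\mu_k}2\big)-1\le\exp(0.85\mu_k)-1\le0.9\mu_k\le\mu_{k+1}.
\]
Consequently
\[
q'(\phi+\psi)\ge q'(\phi)-2\mu_{k+1}q'(\phi)^{1/2}q'(\psi)^{1/2}+q'(\psi)\ge(1-\mu_{k+1}^2)\,q'(\phi).
\]
Every trajectory has the form $\phi+\psi$, and $q'(\phi)=\xi(0)^\top\Pi^{(k+1)}\xi(0)$ by \eqref{eq:cost}. This proves \eqref{eq:invariant} for $k+1$.

\textbf{Step 3. The error bound.}
Fix $j\ge k$ and $x\in\mathbb R^N$. Put $\xi=(x,P^{(j)}x)$ and $\xi_*=(x,P_*x)$. Among vectors with first block $x$, the vector $\xi$ minimizes the quadratic form of $\Pi^{(j)}$. Using $Y_*\preceq\kappa I$, \eqref{eq:lower} and (a), we obtain
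\[
\frac{|(P^{(j)}-P_*)x|^2}{\kappa}\le\xi^\top\Pi_*\xi\le\xi^\top\Pi^{(j)}\xi\le\xi_*^\top\Pi^{(j)}\xi_*\le\xi_*^\top\Pi^{(k)}\xi_*\le\frac{\eps_k\kappa|x|^2}{1-\mu_k^2}.
\]
The last inequality is \eqref{eq:invariant} for the trajectory in Proposition \ref{prop:bounds}. Since $2^{5/2}(1-\mu_k^2)^{-1/2}\le6$, we get $\|P^{(j)}-P_*\|\le6\rho\kappa\,2^{-s_k/2}$. As $s_k/2\ge\sqrt{k/32}$, this proves (b).

\textbf{Step 4. The solvability criterion.}
By (a), $\Pi^{(k)}$ decreases to some $\Pi_\infty\succeq0$. The sequence $\{Y^{(k)}\}$ is bounded exactly when $(\Pi_\infty)_{22}\succ0$, and then $P^{(k)}\to P_\infty=-(\Pi_\infty)_{22}^{-1}(\Pi_\infty)_{21}$. We show that each of the two conditions in (c) implies
\begin{equation}\label{eq:limit}
(\Pi_\infty)_{22}\succ0,\qquad\mathbf R_0(\Pi_\infty)\succ0 .
\end{equation}
Note that $\mathbf R_0$ is monotone in $\Pi$. If a regular stabilizing solution exists, \eqref{eq:limit} follows from \eqref{eq:lower} and \eqref{eq:nondeg}. If $\{Y^{(k)}\}$ is bounded, a Schur complement gives $\Pi_\infty\succeq[-P_\infty\ \ I]^\top(\Pi_\infty)_{22}[-P_\infty\ \ I]$. When $R(P_\infty)$ is invertible, \eqref{eq:nondeg} again gives \eqref{eq:limit}.

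Under \eqref{eq:limit} we have $\Gamma^{(k)}\to\Gamma_0(\Pi_\infty)$. Passing to the limit in \eqref{eq:iteration} gives $\mathcal H_0(\Pi_\infty)=0$. By Proposition \ref{prop:reduction}, a regular stabilizing solution exists, $\Pi_\infty=\Pi_*$ and $P_\infty=P_*$. So \eqref{eq:limit} implies both conditions, and (c) follows.

\textbf{Step 5. Quadratic convergence.}
Let $\Gamma_*=\Gamma_0(\Pi_*)$, and let $\mathbf L_k$ be the Lyapunov operator of \eqref{eq:aux} under the feedback $\Gamma^{(k)}$. For $k\ge k_0$, evaluate \eqref{eq:square} at $\Pi_*$ and $v=\Gamma^{(k)}\xi$, and subtract it from \eqref{eq:iteration}. This gives
\[
\mathbf L_k(\Pi^{(k+1)}-\Pi_*)=-(\Gamma^{(k)}-\Gamma_*)^\top\mathbf R_0(\Pi_*)(\Gamma^{(k)}-\Gamma_*).
\]
The gains $\Gamma^{(k)}$ are stabilizing and converge to $\Gamma_*$, which is stabilizing by Proposition \ref{prop:reduction}. Hence the operators $\mathbf L_k^{-1}$ are uniformly bounded. On the compact convex set $\{\Pi:\Pi_*\preceq\Pi\preceq\tau I\}$ we have $\mathbf R_0(\Pi)\succeq\mathbf R_0(\Pi_*)\succ0$, so the map $\Gamma_0$ is Lipschitz there. This gives the first inequality in (d). The second follows from $Y^{(k)}\preceq Y_*$ and
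\[
P_*-P^{(k)}=Y^{(k)}\begin{bmatrix}0&I\end{bmatrix}(\Pi^{(k)}-\Pi_*)\begin{bmatrix}I\\P_*\end{bmatrix}.\qedhere
\]
\end{proof}

\begin{remark}
The stabilizing solution is unique. So the constrained system \eqref{eq:coupled}--\eqref{eq:signs} of \cite{Wang26} has a stabilizing solution exactly when the criterion in (c) holds and the diagonal blocks of $P_\infty$ satisfy \eqref{eq:signs}. Parts (b), (c) and (d) apply to every game for which the conclusion of the main theorem of \cite{Wang26} holds. The schedule \eqref{eq:schedule} does not use $\kappa$ or $\delta$. In the regular case one may follow it for $k$ steps and then set $\eps_j=0$, which keeps the bound in (b) and adds quadratic convergence.
\end{remark}

\begin{remark}
The theorem counts generalized Lyapunov equations of order $4n$, solved exactly, and the constants are not optimized. The monotone sequences are $\Pi^{(k)}$ and $Y^{(k)}$; we do not claim that $P^{(k)}$ is monotone or symmetric. In the regular case, $-R(P^{(k)})^{-1}S(P^{(k)})$ converges to $\diag(K,\hat K)$. In the singular case the gains need not be unique, and the theorem concerns only $P_*$.
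\end{remark}

\section{Numerical Example}\label{sec:example}

We return to the unstacked notation, with $n=r=m_1=m_2=1$. All values below are exact and can be checked by substitution. Take
\[
A=2,\quad C_1=Q=1,\quad S=0,\quad B=\begin{bmatrix}3&1\end{bmatrix},\quad\bar B=\begin{bmatrix}-2&2\end{bmatrix},\quad D_1=\begin{bmatrix}1&1\end{bmatrix},\quad R=\begin{bmatrix}-1&1\\1&2\end{bmatrix},
\]
and let the other barred coefficients vanish. Then \eqref{eq:coupled} and \eqref{eq:signs} hold with
\[
P=-1,\quad\hat P=1,\quad K=(-2,2),\quad\hat K=(0,-2),\quad R(P)=\hat R(P)=\diag(-2,1).
\]
This solution is stabilizing, since $2(A+BK)+(C_1+D_1K)^2=-3$ and $\hat A+\hat B\hat K=-4$. We have $Y_*=\diag(10/3,7/6)$ and $\kappa=11/3$. With $\eps_k\equiv0$, the iterates converge quadratically to the matrix which, in the coordinates $(x_1,y_1,x_2,y_2)$, is
\[
\Pi_*=\diag\left(\frac3{10}\begin{bmatrix}1&1\\1&1\end{bmatrix},\ \frac67\begin{bmatrix}1&-1\\-1&1\end{bmatrix}\right).
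\]

No sequence that increases from zero can reach $P=-1$. In fact the first subproblem of \cite{Wang26} has no stabilizing solution, because $2(2+L)+(1+L)^2>0$ for every gain $L$ of Player 2. The set $\mathcal A$ of reference feedbacks in \cite{Wang26} is printed with a stabilizability requirement, where \cite{Wang25} requires stability. This example meets the printed hypotheses with $(L,\hat L)=(2,-2)$, so stabilizability is not sufficient there.

For a singular example, keep $C_1,D_1,Q,S$, let all barred coefficients vanish, and take
\[
A=4,\qquad B=\begin{bmatrix}3&-1\end{bmatrix},\qquad R=\begin{bmatrix}-1&1\\1&1\end{bmatrix}.
\]
The stabilizing solution is $P=\hat P=-1$, with gains $K=\hat K=(-2,0)$. Here $R(P)=\hat R(P)=\diag(-2,0)$, so the Riccati operators of \cite{Wang26} are undefined at the solution. Theorem \ref{thm:main}(b) applies with $\kappa=7/3$.

\end{document}
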